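# The Exact Power of Learned Token-Level Rewards for Black-Box Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward shaping for query generation rests on a premise: an optimizer for dense token-level rewards can be made to optimize sparse sequence-level correctness, provided the dense reward is learned. We determine how far this holds in a black-box model. The optimizer maximizes any reward that is linear in fixed token features over a finite policy class, whose best member fails on at most an $\eta$ fraction of prompts. Verifiers are available on training prompts only. For every feature map, every finite family of verifiers and every number $K$ of reward updates, the optimal worst-case failure rate is the value of an explicit linear program. A single-loop algorithm with one optimizer call per update attains it up to sampling error, and exponentially many calls in parallel do not help. For queries of length $T$ with a unique correct answer and position–token features, this value is $\Theta(\min\{1,T^{1/\lceil K/2\rceil}\eta\})$. Learned rewards therefore improve on all fixed rewards by a factor of order $T$, and this takes $\Theta(\log T)$ updates. The gain requires combining policies at decoding time: if the output is a single policy, learning the reward gives no worst-case improvement over the best fixed reward.

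## 1 Introduction

A generated database query either returns the right result or does not. This binary signal is hard to optimize, so recent methods learn a token-level reward from it and train the language model on that reward. Liu et al. [1] cast this as a bilevel problem and propose the single-loop algorithm RESHAPE. They argue that the approach suits query generation because queries are *brittle*: one wrong token ruins the response.

Their theory concerns stationary points and does not bound the failure rate of the result. Three questions remain. How correct can a policy become through token-level rewards? Does learning the reward achieve anything that a perfectly designed fixed reward cannot? What does brittleness contribute?

We answer these questions in a model that takes the motivation literally. The lower level is a black box that solves dense problems exactly. The upper level may steer it in any way, subject only to a budget of calls.

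**Contribution statement.** We make three contributions, all worst-case over finite policy classes.

First, we give a single-loop algorithm whose rewards and decoder come from the dual of a linear program. With $K$ optimizer calls, its failure rate is at most the value $F_K(\eta)$ of that program, plus sampling error (Theorem 1).

Second, we prove matching lower bounds for every feature map and finite verifier family (Theorem 2). They cover $K$ rounds of parallel calls, unrestricted adaptivity, and learners that output one policy. They allow $Q$ calls on a class with only $O(\log Q\log(nQ))$ bits of parameters, where $n$ is the sample size.

Third, we evaluate the bounds for position–token features. For unique answers, the price of token-level optimization is of order $T^{1/\lceil K/2\rceil}$ (Theorem 3). Vanishing best-in-class error translates into vanishing error for a single policy exactly when the task is brittle (Proposition 1). If the verifier tolerates one typo, every learner can be made to fail on almost a quarter of the prompts, even when the class contains an almost perfect policy (Proposition 2).

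## 2 Related works

**Reward shaping.** Potential-based shaping preserves optimal policies [2]. Other methods learn a reward through its effect on the policy [1, 3], or from outcome labels [4]. We bound what any such upper level can obtain from a black-box dense optimizer.

**Token-level and sequence-level learning.** Jia et al. [5] compare the sample complexities of process and outcome supervision. Mousavi-Hosseini and Erdogdu [6] show that process rewards ease exploration. In our model exploration is free, and the difficulty lies in the policy search. Rohatgi et al. [7] show that next-token objectives amplify misspecification by a factor linear in the length when estimating a sequence distribution. Our single-policy bound is an analogue for correctness that covers adaptively learned rewards.

**Boosting and reductions.** The closest upper bound comes from robust learning. The algorithm of Feige et al. [8], as analyzed by Ahmadi et al. [9], gives error $2\eta+\epsilon$ after $O(\log T/\epsilon^2)$ calls when all $T$ binary predictions must be right. Ahmadi et al. also show that plain risk minimization can lose a factor of order $T$. Our explicit rewards for brittle tasks are their weights with a different step size. The lower bounds, the dependence on $K$ and the treatment of arbitrary verifiers are new to our knowledge.

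Our certificates are in the spirit of boost-by-majority and drifting games [10, 11]. Hiding one good hypothesis per round follows the lower bounds for parallel boosting [12]. Bressan et al. [13] characterize boostability under cost-sensitive losses, and Vondrák [14] turns relaxation gaps into oracle lower bounds for submodular maximization.

## 3 Preliminaries

Subsection 3.1 specifies the dense rewards, and Subsection 3.2 specifies correctness.

### 3.1 Token-level rewards

Let $\mathcal Y$ be a finite set of responses, for example $\mathcal A^T$ for a vocabulary $\mathcal A\supseteq\{0,1\}$. Fix a feature map $\Phi:\mathcal Y\to\mathbb R^d$, typically a sum $\Phi(y)=\sum_t\phi(y_{<t},y_t)$. A *token-level reward* is a collection $w=(w_x)$ of vectors in $\mathbb R^d$, one for each prompt. It pays $\langle w_x,\Phi(y)\rangle$ for response $y$ to prompt $x$.

*Position–token features* are the indicators $1[y_t=a]$. *Window features* of width $v$ indicate a position together with the $v$ tokens ending there. Some restriction on $\Phi$ is needed to give "dense" a meaning, since indicators of entire prefixes can express the sparse reward itself.

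### 3.2 Verifiers

A *verifier* is a loss $\ell:\mathcal Y\to[0,1]$ that vanishes on at least one response. A task is a finite nonempty family $\Gamma$ of verifiers. A binary verifier is *brittle* if its correct responses form a product $\mathcal A_1\times\dots\times\mathcal A_T$. Tokens in $\mathcal A_t$ are *valid* at position $t$, and one invalid token is fatal.

## 4 Problem formulation

We first describe the learner and then define the quantities that govern its performance.

### 4.1 Bilevel optimization with a black-box lower level

An *instance* has a distribution $\mathcal D$ on a finite prompt set, a verifier $\ell_x\in\Gamma$ for each prompt, and policies $\pi_\theta$ indexed by a finite set $\Theta$. Policies map prompts to responses. Sampling is covered by appending the random seed to the prompt. Write
$$\mathrm{OPT}=\min_{\theta\in\Theta}E_{x\sim\mathcal D}\big[\ell_x(\pi_\theta(x))\big].$$

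The policies are accessed through two kinds of calls.

- $\mathrm{Opt}(w)$ returns a maximizer $\theta$ of $\sum_x\langle w_x,\Phi(\pi_\theta(x))\rangle$. The rule for breaking ties is part of the instance.
- $\mathrm{Eval}(\theta)$ returns the whole map $\pi_\theta$.

A *learner* knows $\Phi,\Gamma,\mathcal D,\Theta$ and a target level $\eta$. It receives $n$ independent training prompts with their verifiers, and an independent test prompt without its verifier. It may randomize, makes at most $Q$ calls, and outputs a response. Its *failure rate* is the expected loss of that response.

A *round* is a batch of Opt calls submitted together. Eval calls may occur at any time, so black-box search on the sparse reward is allowed. A *single-policy* learner outputs a parameter without seeing the test prompt. The usual bilevel formulation has this form.

### 4.2 Three failure curves

A *$K$-scenario* is a joint law of $(L,Z,Y^1,\dots,Y^K)\in\Gamma\times\mathcal Y^{K+1}$ such that
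$$E\big[\Phi(Y^j)-\Phi(Z)\mid L,Y^{<j}\big]=0,\qquad j=1,\dots,K.\tag{1}$$
Here $L$ represents the verifier, $Z$ the response of the best policy, and $Y^j$ the response of the policy returned in round $j$. Condition (1) says that no reward based on the past can tell $Y^j$ from $Z$.

The *cost* of a scenario is $E[L(Z)]$. Its *risk* is the minimum of $E[L(D(Y^1,\dots,Y^K))]$ over all decoders $D:\mathcal Y^K\to\mathcal Y$. Define
$$F_K(\eta)=\max\{\text{risk of a $K$-scenario of cost at most }\eta\},$$
$$F_{\rm sp}(\eta)=\max\{E[L(Y^1)]\text{ in a $1$-scenario of cost at most }\eta\}.$$
Both are linear programs in the joint law.

A *limit scenario* is a finitely supported law of $(U,L,Z)$, with $U$ an arbitrary label, such that $E[\Phi(Z)\mid U,L]=E[\Phi(Z)\mid U]$. Its cost is again $E[L(Z)]$, and its risk is $E\min_yE[L(y)\mid U]$. Let $F_\infty(\eta)$ be the supremum of the risk at cost at most $\eta$.

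Mixing scenarios shows that all three curves are concave. They are nondecreasing, and continuous for $\eta>0$.

## 5 Algorithm

A *certificate* consists of reward rules $w^j(\ell,y^{<j})\in\mathbb R^d$, a randomized decoder $D$, and numbers $\kappa_0,\kappa_1\ge0$ such that, for all $\ell,z,y^1,\dots,y^K$,
$$E\big[\ell(D(y^1,\dots,y^K))\big]\le\kappa_0+\kappa_1\ell(z)+\sum_{j=1}^K\big\langle w^j(\ell,y^{<j}),\Phi(z)-\Phi(y^j)\big\rangle.\tag{2}$$
Its *value* is $\kappa_0+\kappa_1\eta$.

**Lemma 1.** *The minimum value of a certificate is $F_K(\eta)$. Among certificates with $K=1$ and $D(y)=y$, the minimum is $F_{\rm sp}(\eta)$.*

> **Algorithm 1** Certified reward shaping
>
> **Input:** a certificate, and training prompts $x_1,\dots,x_n$ with their verifiers.
>
> 1. **for** $j=1,\dots,K$ **do**
> 2. **Reward update:** give $x_i$ the reward $w^j(\ell_{x_i},\pi_{\theta_1}(x_i),\dots,\pi_{\theta_{j-1}}(x_i))$. Add the rewards of repeated prompts, and give zero reward elsewhere.
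> 3. **Policy update:** obtain $\theta_j$ from Opt and $\pi_{\theta_j}$ from Eval.
> 4. **end for**
>
> **Output:** the response $D(\pi_{\theta_1}(x),\dots,\pi_{\theta_K}(x))$ to a test prompt $x$.

**Reward update for brittle tasks.** In general the certificate can be exponentially large. For brittle tasks with at most $b$ valid tokens per position, a simple one is available. Put $m=\lceil K/(b+1)\rceil$ and $\lambda=eT^{1/m}$. On a given prompt, let $c_t$ count the earlier policies that placed an invalid token at position $t$. Use the reward
$$r^j(y)=-\sum_{t=1}^T\frac{\lambda^{c_t}}{\sum_s\lambda^{c_s}}\,1[y_t\notin\mathcal A_t].\tag{3}$$
Decode by a plurality vote at each position. This reward penalizes only wrong tokens, and it learns how much each position should count.

## 6 Theoretical analysis

**Theorem 1 (achievability).** *On every instance with $\mathrm{OPT}\le\eta$, Algorithm 1 has failure rate at most*
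$$\kappa_0+\kappa_1\eta+\sqrt{\frac{K\log|\Theta|}{2n}}.$$
*Thus $K$ optimizer calls attain $F_K(\eta)$ up to sampling error. One call with a fixed reward yields a single policy that attains $F_{\rm sp}(\eta)$ up to sampling error.*

The main difficulty is the converse. An exact optimizer responds to arbitrarily small differences between policies. A learner can amplify these differences by concentrating its reward on a few prompts, or by trying many rewards at once. We construct a small family of decoy policies that absorbs all such attempts.

**Theorem 2 (optimality).** *Fix $\Phi,\Gamma,K$, $\eta\in[0,1]$ and $\epsilon\in(0,1)$. There is a constant $C$ with the following property. For all $n,Q\ge2$ and every learner, each statement below holds on some instance with*
$$\mathrm{OPT}\le\eta+\epsilon,\qquad\log|\Theta|\le C\log Q\,\log(nQ).$$

*(a) If the learner uses at most $K$ rounds, its failure rate is at least $F_K(\eta)-\epsilon$.*

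*(b) With any number of rounds, its failure rate is at least $F_\infty(\eta)-\epsilon$.*

*(c) If it is a single-policy learner, its failure rate is at least $F_{\rm sp}(\eta)-\epsilon$, with any number of rounds and even if it knows every verifier.*

*In (b) and (c), $C$ is polynomial in $d$, $1/\epsilon$ and $\log|\mathcal Y|$. In (a), the same holds for each fixed $K$.*

Since $n$ can far exceed $\log|\Theta|$, exhaustive search on the sparse reward would come close to OPT. The bounds therefore measure a limit of optimization, with ample data. For $\eta>0$, continuity and Theorem 1 identify $F_K(\eta)$ and $F_{\rm sp}(\eta)$ as the exact worst-case failure rates. The next lemma does the same for $F_\infty(\eta)$.

**Lemma 2.** *There is a constant $C'$, depending only on $\Phi$ and $\Gamma$, such that*
$$F_\infty(\eta)\le F_K(\eta)\le F_\infty\big(\eta+C'/\sqrt K\big).$$

**Remark on learned and fixed rewards.** Theorems 1 and 2(c) show that, for a single output policy, reward learning has no worst-case advantage over the best fixed reward designed from the verifier. Global optimization of the upper level does not change this when the reward model has at most $Q/2$ settings, because a learner can try every setting.

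## 7 Consequences for query generation

The next theorem shows that learning does help once policies are combined.

**Theorem 3 (brittle tasks).** *Use position–token features. Let $\Gamma$ contain all brittle verifiers with at most $b<|\mathcal A|$ valid tokens per position, and put $m=\lceil K/(b+1)\rceil$.*

*(a) $F_{\rm sp}(\eta)=\min\{1,T\eta\}$.*

*(b) The rewards (3) with plurality decoding certify $F_K(\eta)\le e(b+1)T^{1/m}\eta$. For unique answers ($b=1$),*
$$\tfrac15\min\{1,\,2T^{1/\lceil K/2\rceil}\eta\}\le F_K(\eta)\le2e\,T^{1/\lceil K/2\rceil}\eta.$$

*(c) $\big(1-(\tfrac b{b+1})^T\big)\min\{1,(b+1)\eta\}\le F_\infty(\eta)\le\min\{1,(b+1)\eta\}$.*

Table 1: Optimal worst-case failure rate for unique answers, for $0<\eta\le1/(2T)$.

| Learner | Failure rate |
|---|---|
| Any rewards, single output policy | $T\eta$ |
| Fixed rewards, any decoder | $\Theta(T\eta)$ |
| $K$ reward updates, any decoder | $\Theta(T^{1/\lceil K/2\rceil}\eta)$ |
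| Unlimited updates, any decoder | between $2(1-2^{-T})\eta$ and $2\eta$ |

The first two rows include ideal process rewards that mark exactly the wrong tokens. The third row shows that $\Theta(\log T)$ updates are necessary and sufficient for a constant factor.

The remaining results explain the role of brittleness.

**Proposition 1.** *For binary verifiers, $F_{\rm sp}(0)=0$ if and only if each correct set is exactly the set of maximizers of some token-level reward. With position–token features, this holds if and only if every verifier is brittle.*

**Proposition 2.** *(a) Let $\Gamma$ contain all verifiers that accept the responses within Hamming distance $r$ of a target, where $1\le r\le T/2$. With position–token features,*
$$\tfrac14\le\tfrac12\Big(1-\tbinom{2r}{r}4^{-r}\Big)\le F_\infty(0)\le\tfrac12.$$

*(b) Let $\Gamma$ contain all verifiers that accept at most two responses. With window features of width $v$, $F_\infty(0)\ge1-2^{1-\lceil T/v\rceil}$.*

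Tolerance for typos or paraphrases can therefore defeat every learner in our model, even as OPT tends to zero. This gives a precise form to the contrast between queries and natural language drawn in [1].

## 8 Conclusion

For a black-box dense optimizer, the worst-case value of learning a token-level reward is given by a linear program, and one optimizer call per reward update attains it. For unique answers and position–token features, logarithmically many updates and a token-wise vote remove a factor of the response length. Neither the updates nor the vote can do so alone.

## References

[1] S. Liu, Z. Zhang, L. Lu, K. Sun, and T. Vu, "Reward shaping to improve language model query generation," *NeurIPS*, 2026.

[2] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations," *ICML*, 1999.

[3] Z. Zheng, J. Oh, and S. Singh, "On learning intrinsic rewards for policy gradient methods," *NeurIPS*, 2018.

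[4] G. Cui et al., "Process reinforcement through implicit rewards," arXiv:2502.01456, 2025.

[5] Z. Jia, A. Rakhlin, and T. Xie, "Do we need to verify step by step?" arXiv:2502.10581, 2025.

[6] A. Mousavi-Hosseini and M. A. Erdogdu, "Post-training with policy gradients: Optimality and the base model barrier," arXiv:2603.06957, 2026.

[7] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster, "Computational-statistical tradeoffs at the next-token prediction barrier," arXiv:2502.12465, 2025.

[8] U. Feige, Y. Mansour, and R. Schapire, "Learning and inference in the presence of corrupted inputs," *COLT*, 2015.

[9] S. Ahmadi, A. Blum, O. Montasser, and K. Stangl, "Agnostic multi-robust learning using ERM," arXiv:2303.08944, 2023.

[10] Y. Freund, "Boosting a weak learning algorithm by majority," *Information and Computation*, 1995.

[11] R. Schapire, "Drifting games," *Machine Learning*, 2001.

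[12] A. Karbasi and K. G. Larsen, "The impossibility of parallelizing boosting," *ALT*, 2024.

[13] M. Bressan et al., "Of dice and games: A theory of generalized boosting," arXiv:2412.08012, 2024.

[14] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM Journal on Computing*, 2013.

[15] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canadian Journal of Mathematics*, 1960.

[16] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Annals of Mathematical Statistics*, 1968.

[17] B. Berger, "The fourth moment method," *SIAM Journal on Computing*, 1997.

[18] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proceedings of the AMS*, 1990.

## A Proof

### A.1 Preliminary theoretical results

Besides linear programming duality, Carathéodory's theorem and Hoeffding's inequality, we use two published facts.

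**Lemma 3** ([15], applied to the vectors $(1,\Phi(y))$)**.** *There is a law $\mu$ on $\mathcal Y$ such that every affine function $f$ satisfies*
$$\max_yf(\Phi(y))^2\le(d+1)\,E_{y\sim\mu}\big[f(\Phi(y))^2\big].$$

**Lemma 4** ([16])**.** *If a sum of independent Bernoulli variables has an integer mean, then that mean is a median.*

### A.2 Proof of Lemma 1 and Theorem 1

Condition (1) is a system of linear equations in the joint law, with one vector equation for each $(j,\ell,y^{<j})$. The scenarios of cost at most $\eta$ thus form a polytope. It is nonempty, since all responses can equal a zero of a fixed verifier.

By the minimax theorem, $F_K(\eta)$ is the minimum over randomized decoders $D$ of the maximum of $E[L(D(Y^1,\dots,Y^K))]$ over this polytope. For fixed $D$, dualize this maximum. Use the multiplier $\kappa_0$ for total mass one, $\kappa_1\ge0$ for the cost, and $w^j(\ell,y^{<j})$ for (1). The dual minimizes $\kappa_0+\kappa_1\eta$ subject to (2). Taking $y^1=\dots=y^K=z$ to be a zero of $\ell$ shows that $\kappa_0\ge0$. Fixing $K=1$ and $D(y)=y$ gives the statement about $F_{\rm sp}$. This proves Lemma 1.

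For Theorem 1, let $\theta^*$ attain OPT. Average (2) over the training prompts, with $z=\pi_{\theta^*}(x_i)$ and $y^j=\pi_{\theta_j}(x_i)$. The $j$th inner product has nonpositive average because $\theta_j$ maximizes the $j$th reward. The expected training loss of the decoder is therefore at most $\kappa_0+\kappa_1\mathrm{OPT}$.

The output is determined by one of $|\Theta|^K$ tuples. Hoeffding's maximal inequality bounds the expected excess of its test loss over its training loss by $\sqrt{K\log|\Theta|/(2n)}$. ∎

### A.3 Proof of Lemma 2

Given a limit scenario, draw $Y^1,\dots,Y^K$ from the law of $Z$ given $U$, independently of each other and of $(L,Z)$ given $U$. Condition (1) holds given $U$, and hence without it. The $Y^j$ say nothing about $L$ beyond what $U$ says, so the risk does not decrease. Thus $F_\infty\le F_K$.

For the other inequality, let $P=\mathrm{conv}\,\Phi(\mathcal Y)$ have diameter $R$. For $p\in P$, let $\check\ell(p)$ be the minimum expected loss of a law with mean feature vector $p$. Each $\check\ell$ is convex and polyhedral on $P$, so these functions share a Lipschitz constant $\Lambda$.

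Given a $K$-scenario of cost at most $\eta$, put
$$p^j=E[\Phi(Z)\mid L,Y^{<j}],\qquad U=\frac1K\sum_j\Phi(Y^j).$$
Then $E[\check L(p^j)]\le\eta$. By (1), the vectors $\Phi(Y^j)-p^j$ are martingale differences, so $E\|U-\frac1K\sum_jp^j\|\le R/\sqrt K$. Convexity gives $E[\check L(U)]\le\eta+\Lambda R/\sqrt K$.

Draw $Z'$ from a law attaining $\check L(U)$. Then $(U,L,Z')$ is a limit scenario of cost $E[\check L(U)]$. Its risk is at least the original risk because $U$ is a function of the $Y^j$. ∎

### A.4 Intermediate theoretical results

Call a law $\nu$ with mean feature vector $p$ *$\sigma$-spread* if, for all $w$,
$$E_\nu\langle w,\Phi(y)-p\rangle^2\ge\sigma^2\max_y\langle w,\Phi(y)-p\rangle^2.$$
For $\zeta\in(0,1)$, Lemma 3 shows that every law $\nu\ge\zeta\mu$ is $\sigma$-spread with $\sigma^2=\zeta/(d+1)$. Throughout, put $\delta=\zeta\sigma^2$.

Let the prompts be $1,\dots,N$, with $\sigma$-spread laws $\mu_x$ and mean feature vectors $p_x$. For a reward $w$, define
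$$X_x(y)=\langle w_x,\Phi(y)-p_x\rangle,\qquad\rho_x=\max_y|X_x(y)|,\qquad M_x=\max_yX_x(y).$$
Taking expectations in $(M_x-X_x)(X_x+\rho_x)\ge0$ gives
$$M_x\ge\sigma^2\rho_x.\tag{4}$$

For a set $\mathcal H$ of policies, let $\mathrm{val}(\mathcal H)=\max_{g\in\mathcal H}\sum_xX_x(g(x))$. This is the objective of Opt, up to a constant. Let $g^{[k]}$ be the set of policies that differ from $g$ on at most $k$ prompts.

The next lemma uses the fourth moment method [17].

**Lemma 5.** *Let $\mathcal E\subseteq\mathcal Y^N$ have probability at least $1-\sigma^2/64$ under $\bigotimes_x\mu_x$. There is a nonempty set $\mathcal B\subseteq\mathcal E$ of size at most $(Nd+1)^4+2$ with the following property. For every $w$ and every set $I$ of prompts, some $g\in\mathcal B$ satisfies*
$$\sum_{x\in I}X_x(g(x))\ge\frac{\sigma^2}8\Big(\sum_{x\in I}\rho_x^2\Big)^{1/2}.$$

*Proof.* By Carathéodory's theorem, some law on at most $(Nd+1)^4+2$ policies agrees with the product law on the probability of $\mathcal E$ and on all moments of $(\Phi(g(x)))_x$ of degree at most four. Let $\mathcal B$ be the part of its support in $\mathcal E$.

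Under this law, $W=\sum_{x\in I}X_x(g(x))$ has mean zero and variance $S^2\ge\sigma^2\sum_I\rho_x^2$. If $S=0$, the claim is trivial. Otherwise, independence under the product law gives
$$E[W^4]\le3S^4+S^2\max_I\rho_x^2\le4S^4/\sigma^2.$$
Hölder's inequality gives $E|W|\ge S^3/\sqrt{E[W^4]}\ge\sigma S/2$, so $E[W_+]\ge\sigma S/4$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $\sigma S/8$. Hence $W\ge\sigma S/8$ at some point of $\mathcal B$. ∎

Define the *decoy family* $\mathcal J_k$ as follows. Split the prompts into at most $k$ intervals, follow a member of $\mathcal B$ on each interval, and then change at most $k$ responses arbitrarily. This family does not depend on $w$, and
$$\log|\mathcal J_k|=O\big(k\log(2Nd|\mathcal Y|)\big).$$

The proof of the next lemma separates large and small weights, as in [18].

**Lemma 6.** *Let $g$ and $g'$ be random policies, each with independent coordinates. They may depend on each other. Suppose*
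$$E[\Phi(g(x))]=p_x+\alpha v_x,\qquad E[\Phi(g'(x))]=p_x+\alpha'v_x,$$
*where $p_x+v_x\in\mathrm{conv}\,\Phi(\mathcal Y)$, $\alpha\le1$ and $0\le\alpha'\le\alpha-\zeta$. Let $1\le k\le N$, $k'\le\delta k/8$ and $c=\zeta^2\delta^2/2592$. For every fixed $w$, with probability at least $1-5e^{-ck}$,*
$$\mathrm{val}\big(g'^{[k']}\big)\le\max\big\{\mathrm{val}(\mathcal J_k),\mathrm{val}(g^{[k]})\big\}.$$
*If every $v_x=0$, the term $\mathrm{val}(g^{[k]})$ can be omitted.*

*Proof.* Let $H$ contain $k$ prompts with the largest $\rho_x$. Put
$$\tau=\min_{x\in H}\rho_x,\quad M=\sum_{x\in H}M_x,\quad V=\sum_{x\notin H}\rho_x^2,\quad A=\sum_{x\notin H}\langle w_x,v_x\rangle.$$
If $\tau=0$, a decoy attains the maximum over all policies. Assume $\tau>0$.

*Step 1: the decoys.* We claim that
$$\mathrm{val}(\mathcal J_k)\ge M+\frac\delta{12}\sqrt{kV}-\frac{\delta k\tau}4.\tag{6.1}$$
Use the $k$ changes to attain $M$ on $H$.

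If $V<2k\tau^2$, Lemma 5 gives a nonnegative sum outside $H$, and (6.1) follows.

Otherwise, give prompt $x\notin H$ mass $\rho_x^2$ and scan the prompts in order. Close an interval as soon as its mass reaches $V/(2k)$. Each closed interval has mass below $V/(2k)+\tau^2\le V/k$. After closing $k-1$ intervals, use the remainder as the last one. All $k$ intervals have mass at least $V/(2k)$. Applying Lemma 5 to each interval with $H$ removed gives a sum outside $H$ of at least
$$k\cdot\frac{\sigma^2}8\sqrt{\frac V{2k}}\ge\frac\delta{12}\sqrt{kV}.$$

*Step 2: the hidden family.* For $x\in H$, put $\Delta_x=(M_x-X_x(g'(x)))/\rho_x\in[0,2]$. Since $\langle w_x,v_x\rangle\le M_x$, inequality (4) gives $E[\Delta_x]\ge(1-\alpha')\sigma^2\ge\delta$.

Put $s=\zeta\delta\sqrt k/36$. By Hoeffding's inequality, except with probability $e^{-\delta^2k/8}+4e^{-s^2/2}\le5e^{-ck}$, we have
$$\sum_{H}\Delta_x\ge\frac{\delta k}2,\quad\Big|\sum_{x\notin H}X_x(g(x))-\alpha A\Big|\le s\sqrt V,\quad\Big|\sum_{x\notin H}X_x(g'(x))-\alpha'A\Big|\le s\sqrt V.$$

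An unchanged prompt of $H$ contributes at most $M_x-\tau\Delta_x$. A changed one contributes at most $M_x\le M_x-\tau\Delta_x+2\tau$. A change outside $H$ gains at most $2\tau$. Since $2k'\tau\le\delta k\tau/4$,
$$\mathrm{val}\big(g'^{[k']}\big)\le M-\frac{\delta k\tau}4+\alpha'A+s\sqrt V.\tag{6.2}$$

*Step 3: comparison.* If $\zeta A>2s\sqrt V$, change $g$ on $H$. This gives
$$\mathrm{val}(g^{[k]})\ge M+\alpha A-s\sqrt V\ge M+\alpha'A+s\sqrt V,$$
which is at least the bound in (6.2). This case cannot occur if every $v_x=0$.

Otherwise $\alpha'A+s\sqrt V\le3s\sqrt V/\zeta=\frac\delta{12}\sqrt{kV}$. Then (6.1) and (6.2) finish the proof. ∎

### A.5 Proof of Theorem 2

In each part we draw a random instance, with $\mathcal D$ uniform on $N$ prompts. We compare the real run with an *ideal run* in which some policies are withheld.

A family $g^{[k']}$ is hidden behind a *key* $\omega$, drawn independently and uniformly from $\{1,\dots,2^k\}$. Its parameters consist of a candidate key and a list of at most $k'$ changes. With the right key, the parameter gives the changed version of $g$. With any other key, it gives a fixed decoy. Opt breaks ties by a fixed order that lists the decoys first and then the hidden families in increasing order of their index.

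**Part (a).** Take a $K$-scenario attaining $F_K(\eta)$, and put $\zeta=\epsilon/(4K+4)$. For each prompt, independently draw $(L_x,Z_x,Y_x^1,\dots,Y_x^K)$. Let $L_x$ be its verifier, and put $Y_x^{K+1}=Z_x$.

For $j\le K+1$, independently set $g_j(x)=Y_x^j$ with probability $1-j\zeta$, and otherwise draw $g_j(x)$ from $\mu$. Put
$$k_j=\lceil8/\delta\rceil^{K-j}k\quad(j\le K),\qquad k_{K+1}=0.$$
The class consists of $\mathcal J_{k_1}$, built with $\mu_x=\mu$ and $\mathcal E=\mathcal Y^N$, and the hidden families $g_j^{[k_j]}$.

In the ideal run, family $j$ becomes available only in round $j$. Until then Opt ignores it, and Eval treats all its keys as wrong. Family $K+1$ never becomes available.

Condition on the learner's coins, the sampled prompts, all verifiers, and all $Y^i,g_i,\omega_i$ with $i<j$. This fixes the ideal queries of round $j$. The remaining variables are independent across prompts. By (1) and the tower property, every $Y_x^i$ with $i\ge j$ has the conditional mean feature vector
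$$p_x+v_x:=E[\Phi(Z_x)\mid L_x,Y_x^{<j}].$$
Hence $g_i(x)$ has conditional mean feature vector $p_x+(1-i\zeta)v_x$.

For each $i>j$, apply Lemma 6 to $g=g_j$ and $g'=g_i$, with budgets $k_j$ and $k_i\le\delta k_j/8$. A withheld family strictly beats the ideal answer to a given query with probability at most $5Ke^{-ck}$. An Eval call guesses a withheld key with probability at most $2^{-k}$. The two runs therefore differ with probability at most
$$Q\big(5Ke^{-ck}+2^{-k}\big).\tag{5}$$

The ideal run sees the verifiers only on training prompts. Apart from those, it depends on the instance only through $Y^j,g_j,\omega_j$ for $j\le K$. Suppose the test prompt $x$ is not a training prompt. Given all this information, $L_x$ has its scenario law conditional on $Y_x^1,\dots,Y_x^K$. The ideal failure rate is thus at least $F_K(\eta)-n/N$.

The losses $L_x(g_{K+1}(x))$ are independent, with mean at most $\eta+\epsilon/4$. Hence $\mathrm{OPT}>\eta+\epsilon$ has probability at most $e^{-N\epsilon^2}$.

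Choose $k=O(c^{-1}\log(KQ/\epsilon))$ so that (5) is at most $\epsilon/4$. Choose $N\ge k_1$, polynomial in $n,k_1,1/\epsilon$, so that $n/N$ and $e^{-N\epsilon^2}$ are at most $\epsilon/4$. By averaging, some instance has $\mathrm{OPT}\le\eta+\epsilon$ and real failure rate at least $F_K(\eta)-\epsilon$. Finally, $\log|\Theta|=O(k_1\log(2KNd|\mathcal Y|))$, which has the stated form.

**Part (b).** Take a limit scenario of cost at most $\eta$ and risk at least $F_\infty(\eta)-\epsilon/4$. Put $\zeta=\epsilon/4$. Independently draw $(U_x,L_x,Z_x)$ for each prompt, and reveal all labels $U_x$. Build $\mathcal J_k$ from $\mathcal E=\mathcal Y^N$ and
$$\mu_x=(1-\zeta)\,\mathrm{Law}(Z\mid U=U_x)+\zeta\mu.$$
Set $g(x)=Z_x$ with probability $1-\zeta$, and otherwise draw it from $\mu$. The class is $\mathcal J_k$ together with the hidden policy $g$. The ideal run never makes $g$ available.

Given all labels and verifiers, $g$ has independent coordinates with mean feature vectors $p_x$. It is also conditionally independent of the entire ideal run. Apply Lemma 6 with $g'=g$, $v_x=0$, $\alpha=1$ and $\alpha'=k'=0$. The runs differ with probability at most $Q(5e^{-ck}+2^{-k})$, however adaptive the learner is.

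The decoys depend only on the labels. The ideal failure rate is therefore at least the risk minus $n/N$. The bound on OPT and the choices of $k$ and $N$ are as in (a), with $k_1=k$.

**Part (c).** Take a $1$-scenario attaining $F_{\rm sp}(\eta)$, and put $\zeta=\epsilon/4$. Independently draw $(L_x,Z_x)$ for each prompt, and reveal all verifiers. Define $g$ as in (b), and put
$$\mu_x=(1-\zeta)\,\mathrm{Law}(Y^1\mid L=L_x)+\zeta\mu.$$
By (1), $g(x)$ again has conditional mean feature vector $p_x$.

Let $t=\sqrt{2N\log N}$. Let $\mathcal E$ contain the policies whose total loss on every interval $I$ is at least $\sum_{x\in I}E_{\mu_x}[L_x]-t$. Hoeffding's inequality and a union bound show that its complement has probability at most $N^{-2}$. For $N\ge8/\sigma$, we can build $\mathcal J_k$ from $\mathcal E$. Every decoy then has failure rate at least
$$\frac1N\sum_xE_{\mu_x}[L_x]-\frac{k(t+1)}N.$$
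The first term has expectation at least $F_{\rm sp}(\eta)-\epsilon/4$. The second is at most $\epsilon/4$ for $N$ polynomial in $k/\epsilon$.

Use the class and the ideal run from (b), and count the output parameter as one more Eval call. Except with probability $(Q+1)(5e^{-ck}+2^{-k})$, the real output is a decoy. Choose $k$ to make this at most $\epsilon/4$, and conclude by averaging as before. ∎

### A.6 Proof of Theorem 3

**Part (a).** In a $1$-scenario, $Y^1$ and $Z$ have the same expected number of invalid tokens. That number is at most $T\eta$, which gives the upper bound.

For the lower bound, let the unique answer be $0^T$ and put $\eta'=\min\{\eta,1/T\}$. Let $Z=1^T$ with probability $\eta'$, and $Z=0^T$ otherwise. With probability $T\eta'$, let $Y^1$ have a single $1$ at a uniform position, and otherwise let $Y^1=0^T$. The marginals agree, and $Y^1$ fails with probability $T\eta'$.

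**Part (b), upper bound.** Put $\epsilon_j=-r^j(y^j)$, and let $c_t$ be the error counts after round $K$. Telescoping gives
$$0\le\log\Big(\frac1T\sum_t\lambda^{c_t}\Big)=\sum_j\log\big(1+(\lambda-1)\epsilon_j\big)\le\lambda\sum_j\epsilon_j.$$
If the plurality token at position $t$ is invalid, then $c_t\ge(K-c_t)/b$, so $c_t\ge m$. The logarithm on the left is then at least $m\log\lambda-\log T=m$.

Also $-r^j(z)\le\ell(z)$ for every $z$. Therefore
$$\ell(D(y^1,\dots,y^K))\le\frac\lambda m\sum_j\epsilon_j\le\frac{K\lambda}m\,\ell(z)+\frac\lambda m\sum_j\big(r^j(z)-r^j(y^j)\big).$$
This is (2), with $\kappa_0=0$ and $\kappa_1=K\lambda/m\le e(b+1)T^{1/m}$. Scaling the rewards by $\lambda/m$ does not change their maximizers.

**Part (b), lower bound.** Let $b=1$ and $\rho=\frac12T^{-1/m}$. Draw the answer uniformly from $\{0,1\}^T$. Independently, call the prompt *hard* with probability $\min\{1,\eta/\rho\}$. If it is not hard, all responses equal the answer.

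If it is hard, let $Z$ be the bitwise complement of the answer with probability $\rho$, and the answer otherwise. Independently, obtain each $Y^j$ by flipping each bit of the answer with probability $\rho$. Condition (1) holds given the hardness indicator, and the cost is at most $\eta$.

Reveal the indicator to the decoder. On a hard prompt the positions are independent, so the best decoder takes a majority at each position. Its error at one position is at least
$$\tfrac12\Pr[\mathrm{Bin}(K,\rho)\ge m]\ge\tfrac12(2\rho)^m\Pr[\mathrm{Bin}(K,\tfrac12)\ge m]\ge\frac1{4T}.$$
The first inequality follows by retaining each success of $\mathrm{Bin}(K,\frac12)$ with probability $2\rho$. The decoder thus fails on a hard prompt with probability at least $1-e^{-1/4}>1/5$.

**Part (c).** In a limit scenario, decode by choosing at each position the token with the largest probability under $Z$ given $U$. These probabilities do not change when we also condition on $L$. If a chosen token is invalid, the invalid tokens at that position have probability at least $1/(b+1)$. Then $E[L(Z)\mid U,L]\ge1/(b+1)$, and Markov's inequality gives the upper bound.

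For the lower bound, let $U$ declare the prompt hard with probability $\min\{1,(b+1)\eta\}$. On other prompts, use a fixed verifier and a correct $Z$. On a hard prompt, fix $b+1$ tokens. Independently at each position, make a uniformly chosen one invalid and the other $b$ valid.

With probability $1/(b+1)$, let $Z$ use the chosen invalid token at every position. Otherwise let it use uniform valid tokens. Its marginals are uniform for every verifier, and the cost is at most $\eta$. Any fixed response is correct on a hard prompt with probability at most $(b/(b+1))^T$. ∎

### A.7 Proof of Propositions 1 and 2

**Proposition 1.** If $F_{\rm sp}(0)=0$, Lemma 1 gives a certificate with $\kappa_0=0$. For every correct $z$ and every $y$, it yields
$$\langle w^1(\ell),\Phi(z)\rangle\ge\langle w^1(\ell),\Phi(y)\rangle+\ell(y).$$
So all correct responses maximize this reward, and no incorrect response does.

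Conversely, suppose such rewards exist. In a scenario of cost zero, $Z$ is almost surely a maximizer. By (1), $Y^1$ has the same conditional expected reward, so it is almost surely a maximizer too. Finally, the maximizer sets of position–token rewards are exactly the nonempty product sets. ∎

**Proposition 2(a).** Take $U$ constant. Draw the first $2r$ bits of the target uniformly, and set the rest to zero. Obtain $Z$ by flipping a uniformly chosen set of $r$ of these $2r$ bits. It is always correct, and its marginals do not depend on the target. Every fixed response fails with probability at least
$$\Pr[\mathrm{Bin}(2r,\tfrac12)>r]=\tfrac12\Big(1-\tbinom{2r}r4^{-r}\Big)\ge\tfrac14.$$

For the upper bound, take a limit scenario of cost zero. Sample each position independently from its marginal given $U$. Given $(U,L)$, the distance to the target is a sum of independent Bernoulli variables with mean at most $r$. Raise their means until they total $r$, and apply Lemma 4. The response is correct with probability at least $1/2$.

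**Proposition 2(b).** Take $U$ constant. Draw uniform bits at the $\lceil T/v\rceil$ positions $1,1+v,1+2v,\dots$, and put zeros elsewhere. Accept this response and the one obtained by complementing all the drawn bits. Let $Z$ be uniform on the two.

Each window contains at most one drawn bit, so the mean features of $Z$ do not depend on the verifier. The cost is zero, and any fixed response is accepted with probability at most $2^{1-\lceil T/v\rceil}$. ∎

## B Limitations

The lower bounds are worst-case statements about black-box policy classes and a declared feature map. They do not rule out better performance on a particular architecture. They also do not directly cover RESHAPE, whose reward includes the sparse term and can depend on entire prefixes. The constant in Theorem 2(a) grows exponentially with $K$.

The upper bounds assume an exact dense optimizer and do not count the work of identifying the training verifiers. For unique answers, one successful rollout identifies the verifier. We evaluate the dependence on $K$ up to constants only for unique answers, and we report no experiments.
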